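# A Short Proof of Bonnans' Theorem on Perturbed Nonconvex Programs under the Semistrong Sufficiency Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much stability theory is needed to describe the local minima of a perturbed nonconvex program? Consider a local solution $x^0$ of a smooth program, with linearly independent binding gradients, that satisfies the semistrong second-order sufficiency condition. Bonnans showed that a small smooth perturbation has a finite, nonempty set of local minima near $x^0$. They are found by testing the branches attached to the pseudo-solutions of the tangent quadratic problem. We derive this theorem from the classical optimality conditions and the implicit function theorem, without Robinson's stability theorem and without extracting subsequences. The key observation is that the semistrong condition asks finitely many continuous functions not to vanish at one point.

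**Key Words.** Parametric programming, nonconvex optimization, second-order conditions, active sets, implicit function theorem.

## 1. Introduction

We study the family of programs, indexed by a real parameter $\epsilon$,

$$\min_{x\in R^n} f^\epsilon(x),\quad \text{s.t. } g_i^\epsilon(x)=0,\ \ 1\le i\le m,\qquad g_i^\epsilon(x)\le 0,\ \ m<i\le p. \tag{1}$$

The data are $C^2$ in $x$ and continuous in $\epsilon$, and their gradients with respect to $x$ are $C^1$ in $(x,\epsilon)$. In particular, the data are jointly continuous. We call $z=(x,\lambda)$ a *KKT pair* of $(1)_\epsilon$ if

$$\nabla f^\epsilon(x)+\sum_{i=1}^p\lambda_i\nabla g_i^\epsilon(x)=0, \tag{2a}$$

$$g_i^\epsilon(x)=0,\quad i\le m, \tag{2b}$$

$$g_i^\epsilon(x)\le0,\quad \lambda_i\ge0,\quad \lambda_ig_i^\epsilon(x)=0,\quad i>m. \tag{2c}$$

Throughout, $x^0$ is a local solution of $(1)_0$. Constraints that are slack at $x^0$ stay slack near $(x^0,0)$, so we delete them and take $g_i^0(x^0)=0$ for all $i$ in $N=\{1,\dots,p\}$. Each function $\epsilon\mapsto g_i^\epsilon(x^0)$ is assumed differentiable at $0$. This is implicit in Ref. 1, where these derivatives enter the tangent quadratic problem. Finally, we assume that

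$$\text{the vectors } \nabla g_i^0(x^0),\ i\in N,\ \text{are linearly independent.} \tag{3}$$

Then $x^0$ belongs to a unique KKT pair $z^0=(x^0,\lambda^0)$. Put

$$W=\{i>m:\lambda_i^0=0\},\qquad B=N\setminus W,$$

$$H(z,\epsilon)=\nabla^2f^\epsilon(x)+\sum_{i=1}^p\lambda_i\nabla^2g_i^\epsilon(x),\qquad H=H(z^0,0).$$

The set to be described is

$$X_{\epsilon,\alpha}=\{x: x\text{ is a local solution of }(1)_\epsilon,\ \|x-x^0\|<\alpha\}.$$

To a pair $P=(I_1,I_2)$ of disjoint subsets of $N$, we attach the cone

$$C_P(x,\epsilon)=\{d:\ \nabla g_i^\epsilon(x)'d=0,\ i\in I_1;\ \ \nabla g_i^\epsilon(x)'d\le0,\ i\in I_2\},$$

where the prime denotes transposition. Given $z=(x,\lambda)$ and $\epsilon$, let $P(z,\epsilon)$ be the pair

$$I_2=\{i>m: g_i^\epsilon(x)=0,\ \lambda_i=0\},\qquad I_1=\{i:g_i^\epsilon(x)=0\}\setminus I_2.$$

At a KKT pair, the cone attached to $P(z,\epsilon)$ is the usual critical cone. Note that $P(z^0,0)=(B,W)$. The next two definitions are due to Bonnans (Ref. 1).

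**Definition 1.1.** A *subpartition* is a pair $P=(I_1,I_2)$ of disjoint subsets of $N$ with $B\subset I_1$. It is *pseudo-optimal* if $d'Hd\ge0$ on $C_P(x^0,0)$. It is *nondegenerate* if $d'Hd>0$ on $C_P(x^0,0)\setminus\{0\}$.

**Definition 1.2.** The *semistrong second-order sufficiency condition* holds at $x^0$ if every pseudo-optimal subpartition is nondegenerate.

In this language, the standard sufficiency condition says that $(B,W)$ is nondegenerate, and the strong one says that $(B,\emptyset)$ is. The semistrong condition lies between the two.

Under (3) and the strong condition, the perturbed solution is locally unique. It is differentiable in $\epsilon$ if $W$ is empty (Fiacco, Ref. 2) and directionally differentiable in general (Jittorntrum, Ref. 3). Under (3) and the standard condition, uniqueness can fail. Robinson's stability theorem (Ref. 4) still shows that, for small $\epsilon$, local solutions exist near $x^0$, and that they and their multipliers satisfy, for some constant $a$,

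$$\|x-x^0\|+\|\lambda-\lambda^0\|\le a|\epsilon|. \tag{4}$$

Under (3) and the semistrong condition, Bonnans (Ref. 1, Theorem 3.1) showed that these solutions are finite in number and told how to find them all. His proof, the only one known to us, starts from Robinson's theorem, which supplies existence and bounds the difference quotients. It then uses the implicit function theorem and three passages to the limit along subsequences: in the first-order conditions, in the second-order necessary condition, and in a proof of sufficiency by contradiction (Ref. 1, Propositions 2.1, 2.2, and 3.1). The last two involve cones that move with $\epsilon$.

The proof below is simpler in two respects. First, a linear substitution makes the cones constant, and both second-order limit arguments give way to the single inequality (6). Second, we place every solution on one of finitely many branches before making any estimate. The bound (4) and the link with the tangent problem are then read off the derivatives of the branches, and one branch supplies the feasible point needed for existence. Robinson's theorem is therefore not needed.

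Several ingredients are not new. Lemma 3.1 is Bonnans' Lemma 3.1 and follows the method of Refs. 2 and 3. The reduction of the sign conditions to (13a) and (13b) is also his. Both are proved again here. Our substitution is the linear part of the familiar device of taking the constraints as coordinates (Refs. 5–7). Obtaining existence by minimizing over a small ball is classical (see Ref. 4).

Section 2 gives a test for local optimality near $x^0$. Section 3 proves Bonnans' theorem, with one misprint in the range of $\epsilon$ corrected (Remark 3.1). Section 4 contains two examples.

## 2. A Sign Test for Local Optimality

The proofs rely on two textbook results, and on none of the perturbation theorems just discussed.

**(F1) Optimality conditions** (Ref. 8, Theorems 12.1, 12.5, and 12.6). Let the vectors $\nabla g_i^\epsilon(x)$, $i\in N$, be linearly independent. If $x$ is a local solution of $(1)_\epsilon$, then it belongs to a KKT pair $z$, and $d'H(z,\epsilon)d\ge0$ on $C_{P(z,\epsilon)}(x,\epsilon)$. Conversely, if $z=(x,\lambda)$ is a KKT pair and $d'H(z,\epsilon)d>0$ for all nonzero $d$ in that cone, then $x$ is a strict local solution.

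**(F2) Implicit function theorem** (Ref. 9, Theorem 5.2.4). Let $F(z,\epsilon)$ and its Jacobian $F_z$ be continuous near $(z^0,0)$. Suppose that, at this point, $F=0$, $F_z$ is nonsingular, and $F_\epsilon$ exists. Then $z^0$ has a neighborhood in which, for every small $\epsilon$, the map $F(\cdot,\epsilon)$ has exactly one zero $z(\epsilon)$. The function $z(\cdot)$ is continuous and has the derivative $-F_z(z^0,0)^{-1}F_\epsilon(z^0,0)$ at $0$.

**Proposition 2.1.** Assume (3) and the semistrong condition. There are a neighborhood $U$ of $(x^0,0)$ and a continuous map $\Lambda:U\to R^p$ such that, for $(x,\epsilon)\in U$:

(i) equation (2a) implies $\lambda=\Lambda(x,\epsilon)$;

(ii) $x$ is a local solution of $(1)_\epsilon$ iff it belongs to a KKT pair $z$ for which $P(z,\epsilon)$ is a nondegenerate subpartition. In that case, $x$ is a strict local solution.

**Proof.** Complete the vectors in (3) to a basis of $R^n$. Let $M=M(x,\epsilon)$ be the matrix whose columns are $\nabla g_1^\epsilon(x),\dots,\nabla g_p^\epsilon(x)$, followed by the $n-p$ added vectors. It is invertible on a neighborhood $U$ of $(x^0,0)$. Let $\Lambda(x,\epsilon)$ consist of the first $p$ components of $-M^{-1}\nabla f^\epsilon(x)$. This gives (i), and in particular $\Lambda(x^0,0)=\lambda^0$.

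Shrink $U$ so that $\Lambda_i>0$ on $U$ for $i\in B$, $i>m$. Then $P(z,\epsilon)$ is a subpartition whenever $z$ is a KKT pair with $(x,\epsilon)\in U$.

For a subpartition $P=(I_1,I_2)$, the substitution $v=M'd$ maps $C_P(x,\epsilon)$ onto the cone

$$K_P=\{v\in R^n:\ v_i=0,\ i\in I_1;\ \ v_i\le0,\ i\in I_2\},$$

which does not depend on $(x,\epsilon)$. For $z=(x,\Lambda(x,\epsilon))$, it turns $d'H(z,\epsilon)d$ into $v'Q(x,\epsilon)v$, where the matrix

$$Q(x,\epsilon)=M^{-1}H(z,\epsilon)(M')^{-1}$$

is continuous on $U$. Define

$$\theta_P(x,\epsilon)=\min\{v'Q(x,\epsilon)v:\ v\in K_P,\ \|v\|=1\}, \tag{5}$$

with $\theta_P\equiv1$ if $K_P=\{0\}$. Since the minimum is taken over a fixed set of unit vectors,

$$|\theta_P(x,\epsilon)-\theta_P(x^0,0)|\le\|Q(x,\epsilon)-Q(x^0,0)\|. \tag{6}$$

Now $P$ is pseudo-optimal iff $\theta_P(x^0,0)\ge0$, and nondegenerate iff $\theta_P(x^0,0)>0$. The semistrong condition thus says that none of the finitely many numbers $\theta_P(x^0,0)$ is zero. By (6), we can shrink $U$ so that each $\theta_P$ is either positive throughout $U$ or negative throughout $U$.

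Let $z$ be a KKT pair with $(x,\epsilon)\in U$, and let $P=P(z,\epsilon)$. Using (F1) in the first and last steps, we get

$$
\begin{aligned}
x\text{ is a local solution}&\ \Rightarrow\ \theta_P(x,\epsilon)\ge0\ \Rightarrow\ P\text{ is nondegenerate}\\
&\ \Rightarrow\ \theta_P(x,\epsilon)>0\ \Rightarrow\ x\text{ is a strict local solution.}
\end{aligned}\tag{7}
$$

By (F1), every local solution with $(x,\epsilon)\in U$ belongs to a KKT pair, so (ii) follows. $\square$

Taking $(x,\epsilon)=(x^0,0)$, we see that $(B,W)$ is nondegenerate and that $x^0$ is a strict local solution.

## 3. Branches, Pseudo-Solutions, and the Set of Local Solutions

We first recall the objects that appear in Bonnans' statement. Let $c_0$ be the derivative at $\epsilon=0$ of $\nabla f^\epsilon(x^0)+\sum_i\lambda_i^0\nabla g_i^\epsilon(x^0)$. Let $c_i$ be that of $g_i^\epsilon(x^0)$, and write

$$\ell_i(d)=\nabla g_i^0(x^0)'d+c_i,\quad i\in N.$$

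The *tangent quadratic problem* is to minimize $c_0'd+\frac12d'Hd$, subject to $\ell_i(d)=0$ for $i\in B$ and $\ell_i(d)\le0$ for $i\in W$. Its first-order conditions read

$$Hd+c_0+\sum_{i=1}^p\mu_i\nabla g_i^0(x^0)=0, \tag{8a}$$

$$\ell_i(d)=0,\quad i\in B, \tag{8b}$$

$$\ell_i(d)\le0,\quad\mu_i\ge0,\quad\mu_i\ell_i(d)=0,\quad i\in W. \tag{8c}$$

By (3), $d$ determines $\mu$. For a solution of (8), put

$$J(d)=\{i\in N:\ell_i(d)=0\},\qquad J_0(d)=\{i\in J(d)\cap W:\mu_i=0\}.$$

**Definition 3.1** (Ref. 1). Let $(I_1,I_2)$ be a pseudo-optimal subpartition. A vector $d$ is a *pseudo-solution* associated with $(I_1,I_2)$ if (8) holds for some $\mu$ and

$$J(d)\setminus J_0(d)\subset I_1\subset J(d),\qquad I_2\subset J_0(d)\setminus I_1. \tag{9}$$

For brevity, we then call $(d,I_1,I_2)$ a *triple*.

Call a set $A$ *regular* if $(A,\emptyset)$ is a nondegenerate subpartition. There are at most $2^{\operatorname{card}W}$ such sets. If $(I_1,I_2)$ is nondegenerate, then $I_1\cup I_2$ is regular, because turning inequalities into equalities shrinks the cone. For regular $A$, consider the system

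$$\text{(2a)},\qquad g_i^\epsilon(x)=0,\ \ i\in A,\qquad\lambda_i=0,\ \ i\notin A, \tag{10}$$

and its linearization at $(z^0,0)$,

$$\text{(8a)},\qquad \ell_i(d)=0,\ \ i\in A,\qquad\mu_i=0,\ \ i\notin A. \tag{11}$$

**Lemma 3.1.** Assume (3), and let $A$ be regular. Then (11) has a unique solution $(d_A,\mu_A)$. Moreover, $z^0$ has a neighborhood $V_A$ in which, for small $\epsilon$, (10) has exactly one solution $z_A(\epsilon)=(x_A(\epsilon),\lambda_A(\epsilon))$. This *branch* is continuous and satisfies

$$z_A(\epsilon)=z^0+\epsilon(d_A,\mu_A)+o(\epsilon), \tag{12a}$$

$$g_i^\epsilon(x_A(\epsilon))=\epsilon\,\ell_i(d_A)+o(\epsilon),\quad i\in N. \tag{12b}$$

**Proof.** Since $B\subset A$, the point $z^0$ solves (10) at $\epsilon=0$. The Jacobian of (10) there is the matrix of the square system (11). Let $(d,\mu)$ lie in its kernel. Multiplying the first equation by $d'$ gives $d'Hd=0$. Hence $d=0$ by regularity, and then $\mu=0$ by (3). Thus (F2) applies and gives the branch and (12a). Finally, (12b) follows from (12a) and the mean value formula

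$$g_i^\epsilon(x)=g_i^\epsilon(x^0)+\big(\nabla g_i^0(x^0)+o(1)\big)'(x-x^0),\qquad (x,\epsilon)\to(x^0,0).\qquad\square$$

Under the semistrong condition, the set $A=I_1\cup I_2$ is regular for every triple $(d,I_1,I_2)$. The *branch of the triple* is $z_A$. Bonnans' tests, numbered (16) and (18) in Ref. 1, are

$$g_i^\epsilon(x_A(\epsilon))\le0,\quad i\in J_0(d)\setminus A, \tag{13a}$$

$$\lambda_{A,i}(\epsilon)\ge0,\quad i\in W\cap A, \tag{13b}$$

$$P(z_A(\epsilon),\epsilon)\text{ is a nondegenerate subpartition.} \tag{13c}$$

**Theorem 3.1** (Bonnans). Let the data be as in Section 1, and let the local solution $x^0$ satisfy (3) and the semistrong condition. There are positive constants $\alpha_0,\epsilon_0,a$ such that the following hold for $0<\alpha\le\alpha_0$ and $0\le\epsilon\le\epsilon_0$.

(i) The set $X_{\epsilon,\alpha}$ has at most $2^{\operatorname{card}W}$ points. Each of them, with its multiplier, satisfies (4).

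(ii) The set $X_{\epsilon,\alpha}$ is nonempty if $a\epsilon<\alpha$.

(iii) There are finitely many triples. The point $x_A(\epsilon)$ on the branch of a triple is a local solution of $(1)_\epsilon$ iff (13) holds.

(iv) Every point of $X_{\epsilon,\alpha}$ is the point $x_A(\epsilon)$ on the branch of some triple.

**Proof.** Choose $\alpha_0$ and $\epsilon_0$ so small that the closed ball $D$ with center $x^0$ and radius $\alpha_0$ has two properties. First, $x^0$ is the only minimizer of $f^0$ over the points of $D$ feasible for $(1)_0$. Second, for $x\in D$ and $0\le\epsilon\le\epsilon_0$, we have $(x,\epsilon)\in U$, and $(x,\Lambda(x,\epsilon))\in V_A$ for every regular $A$. From now on $\alpha_0$ is fixed, while $\epsilon_0$ will be decreased finitely many times.

Take $a>\max_A(\|d_A\|+\|\mu_A\|)$. By (12a), we may assume that all branches are defined and satisfy (4) on $[0,\epsilon_0]$, and that $a\epsilon_0<\alpha_0$.

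(i) Let $x\in X_{\epsilon,\alpha_0}$ and $A=\{i:g_i^\epsilon(x)=0\}$. By Proposition 2.1, $z=(x,\Lambda(x,\epsilon))$ is a KKT pair and $P(z,\epsilon)$ is nondegenerate, so $A$ is regular. Since $z$ solves (10) and lies in $V_A$,

$$z=z_A(\epsilon). \tag{14}$$

This gives both the count and (4).

(ii) The set $N=B\cup W$ is regular, and $x_N(\epsilon)$ is a point of $D$ feasible for $(1)_\epsilon$. The continuous function

$$\max\big\{f^\epsilon(x)-f^\epsilon(x_N(\epsilon));\ \ |g_i^\epsilon(x)|,\ i\le m;\ \ g_i^\epsilon(x),\ i>m\big\}$$

is positive on the compact set $\partial D\times\{0\}$, by the choice of $D$. After decreasing $\epsilon_0$, it is positive on $\partial D\times[0,\epsilon_0]$. Every feasible point of $\partial D$ therefore costs more than $x_N(\epsilon)$. So the minimum of $f^\epsilon$ over the compact set of feasible points of $D$ is attained in the interior of $D$, at a point of $X_{\epsilon,\alpha_0}$. By (4), this point is in $X_{\epsilon,\alpha}$ if $a\epsilon<\alpha$.

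(iii) Let $(d,I_1,I_2)$ be a triple with multiplier $\mu$, and let $A=I_1\cup I_2$. By (9),

$$A\subset J(d),\qquad J(d)\setminus A=J_0(d)\setminus A.$$

Since $\mu_i=0$ both on $J_0(d)$ and outside $J(d)$, the pair $(d,\mu)$ solves (11). Hence $d=d_A$, and the triples are finite in number.

By (10), $z_A(\epsilon)$ is a KKT pair iff $g_i^\epsilon(x_A(\epsilon))\le0$ for $i\notin A$ and $\lambda_{A,i}(\epsilon)\ge0$ for $i\in A$, $i>m$. For small $\epsilon_0$, the first inequality holds automatically when $i\notin J(d)$, by (12b) and $\ell_i(d)<0$. The second holds automatically when $i\in B$, because $\lambda_i^0>0$. The remaining inequalities are (13a) and (13b). Proposition 2.1 now gives the assertion.

(iv) Call a regular set $A$ *persistent* if $z_A(\epsilon)$ is a KKT pair for arbitrarily small $\epsilon>0$. Decrease $\epsilon_0$ so that, for the other regular sets, $z_A(\epsilon)$ is never a KKT pair on $(0,\epsilon_0]$. For $\epsilon>0$, the set $A$ in (14) is then persistent. In particular, a persistent set exists, by (ii). Its branch also covers $\epsilon=0$, since $X_{0,\alpha}=\{x^0\}$ by (4).

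It remains to show that $(d_A,A,\emptyset)$ is a triple when $A$ is persistent. For $i\in W$, we have $\lambda_i^0=0$, so (2c) and (12) give $\ell_i(d_A)\le0$ and $\mu_{A,i}\ge0$. Together with (11), this is (8). By (11) again, $A\subset J(d_A)$, and every $i\in J(d_A)\setminus A$ lies in $W$ and has $\mu_{A,i}=0$. This is (9) for the pseudo-optimal subpartition $(A,\emptyset)$. $\square$

**Remark 3.1.** In Ref. 1, the range of the parameter is printed as $\epsilon<a_1\alpha$, where $a_1$ is a constant for which (4) holds. For small $\alpha$, Theorem 3.1 gives finiteness and the description of $X_{\epsilon,\alpha}$ on that whole range, with $\epsilon\ge0$ as in Ref. 1. For nonemptiness, the range must be read as $a_1\epsilon<\alpha$; see Example 4.1. The last sentence of the proof of (ii) applies with any such $a_1$ in place of $a$.

**Remark 3.2.** If the functions $\epsilon\mapsto g_i^\epsilon(x^0)$ are $C^1$, then so is the system (10), and hence so are the branches.

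The proof shows that triples with $I_2=\emptyset$ suffice. Under the hypotheses of Theorem 3.1, Bonnans' procedure therefore takes the following form.

*Step 1.* List the regular sets $A$, and solve the linear system (11) for each.

*Step 2.* Keep the sets for which $(d_A,\mu_A)$ satisfies (8c), and solve (10) in $V_A$ for each of them.

*Step 3.* The points $x_A(\epsilon)$ that pass (13) and satisfy $\|x_A(\epsilon)-x^0\|<\alpha$ form $X_{\epsilon,\alpha}$.

## 4. Examples

**Example 4.1.** The unconstrained problem $\min\,(x-2\epsilon)^2$, $x\in R$, satisfies all the hypotheses at $x^0=0$. Its only local solution is $2\epsilon$, so any constant $a_1$ valid in (4) is at least $2$. For $\epsilon=\alpha$, we have $\epsilon<a_1\alpha$, yet $X_{\epsilon,\alpha}$ is empty. The correction in Remark 3.1 is thus necessary.

**Example 4.2.** A branch can enter and leave the solution set infinitely often. This is why persistence was defined by "arbitrarily small $\epsilon$" rather than "all small $\epsilon$". Let $\eta(\epsilon)=\epsilon^3\sin(1/\epsilon)$, with $\eta(0)=0$, which is a $C^1$ function. Consider

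$$\min\ \tfrac12(x_1^2+x_2^2)+2x_1x_2-\epsilon x_1-(2\epsilon+\eta(\epsilon))x_2,\quad\text{s.t. }-x_1\le0,\ \ -x_2\le0.$$

Here $x^0=0$, $\lambda^0=0$, and $W=\{1,2\}$. The number $\theta_P(x^0,0)$ equals $-1$ for $P=(\emptyset,\emptyset)$, $(\emptyset,\{1\})$, and $(\emptyset,\{2\})$, and equals $1$ for the other subpartitions. So the semistrong condition holds, while the strong one fails. The regular sets and their branches are as follows.

| $A$ | $x_A(\epsilon)$ | $\lambda_A(\epsilon)$ |
|---|---|---|
| $\{1\}$ | $(0,\ 2\epsilon+\eta)$ | $(3\epsilon+2\eta,\ 0)$ |
| $\{2\}$ | $(\epsilon,\ 0)$ | $(0,\ -\eta)$ |
| $\{1,2\}$ | $(0,\ 0)$ | $(-\epsilon,\ -2\epsilon-\eta)$ |

For small $\epsilon>0$, the first branch always gives a local solution and the third never does. The second gives one exactly when $\eta(\epsilon)<0$. At the positive zeros of $\eta$, it gives a KKT pair whose subpartition is $(\emptyset,\{2\})$, so the test (13c) cannot be omitted. The number of local solutions near $x^0$ alternates between one and two infinitely often as $\epsilon\downarrow0$.
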